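\documentclass[a4paper,reqno]{amsart}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Lemma}[Proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Proposition]{Example}
\newtheorem{Definition}[Proposition]{Definition}
\newtheorem{Remark}[Proposition]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\D}{\mathsf{D}}

\begin{document}
\title[Extremal Wigner and Wishart Ensembles]{Extremal Wigner and Wishart Ensembles
for graphical models with a given number of edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectrum of a random matrix with prescribed zeros depends on the graph of its
non-zero entries. We determine how wide it can be when only the numbers of vertices and
edges are known, for i.i.d.\ centered entries with a finite fourth moment.
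For Wigner ensembles of limiting edge density $\rho\in(0,1)$, every limiting eigenvalue
distribution is dominated by that of the daisy graphs or by that of the cliques of the
same density, in an order that bounds all absolute moments of order at least two at once.
The expected norm is asymptotically maximal exactly for the graphs close to a daisy if
$\rho<\rho_*=0.47139\ldots$, and for those close to a clique if $\rho>\rho_*$.
For Wishart ensembles of proportional dimensions, the extremal distribution is a
Marchenko--Pastur law with an atom at $0$.
The proofs rest on an inequality for the roots of matching polynomials, valid for all
numbers of vertices and edges.
\end{abstract}

\maketitle

\section{Introduction}

This paper solves an extremal problem for the eigenvalues of random matrices attached to
graphical models.

A graph $G$ with $n$ vertices and $m$ edges determines the space $\mathcal U_G$ of
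symmetric matrices that vanish at the missing edges. The inverse covariance matrices of
the corresponding Gaussian model lie in this space (cf.\ \citet{Lauritzen}), so they
depend on $n+m$ parameters. \citet{NG} studied Wigner matrices $U_G\in\mathcal U_G$ for
daisy graphs, which consist of a complete core and of petals joined to the whole core and
to nothing else. When the core contains a proportion $c$ of the vertices, they computed
the limiting eigenvalue distribution of $U_G/\sqrt n$ and the right endpoint
$\sqrt{\beta_c}$ of its support. They also treated Wishart matrices $\xi\,{}^t\xi$ with a
trapezoidal factor $\xi$.

We ask where these distributions stand among those of all graphical models with the same
number of parameters. \emph{Which graphs of a given edge density $\rho=2m/n^2$ have the
widest spectrum?} We have not found this question in the literature. The answer is that
daisy graphs form one of two extremal families. The other consists of the cliques
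completed by isolated vertices.

The main results are Theorem~\ref{th:exact} for mean characteristic polynomials,
Theorems~\ref{th:wigner} and~\ref{th:structure} for Wigner Ensembles, and
Theorem~\ref{th:wishart} for Wishart Ensembles. The entries on the edges are always
i.i.d.\ and centered, with variance one and a finite fourth moment. We show that every
limiting distribution of density $\rho>0$ is dominated by one of the two extremal
distributions, simultaneously for a class of test functions that covers all Schatten
norms. For the operator norm we obtain
\[
\lim_{n\to\infty}\ \max_G\frac{\E\|U_G\|}{\sqrt n}=
\begin{cases}
\sqrt{\beta_{1-\sqrt{1-\rho}}}&(0<\rho\le\rho_*),\\
2\rho^{1/4}&(\rho_*\le\rho\le1),
\end{cases}
\]
where $\rho_*=0.47139\ldots$ is an explicit algebraic number. For $0<\rho<1$ we also
identify all asymptotic maximizers, up to $o(n^2)$ edges. Below $\rho_*$ this is a
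spectral characterization of growing daisy graphs.

The norm of a matrix with a given variance profile has been studied intensively.
\citet{BvH} bound it by the largest row sum of the variance matrix, and \citet{EM} by the
norms of the powers of this matrix. By \citet{BBvH} and \citet{BrvH}, it is controlled by
a free model, whose norm is given by a variational formula of \citet{Lehner}. These works
treat one profile at a time, whereas we optimize over the profile. For example, the row
sum bound is $(2+o(1))\sqrt n$ as soon as one vertex is joined to all the others, while
the constant above tends to $1$ as $\rho\to0$. Limiting distributions for factors $\xi$
shaped like Young diagrams were studied by \citet{BC}. The diagrams with equal limits are
classified in the preprint \emph{Can one hear the shape of a random matrix?}
(arXiv:2612.34713).

Our results also belong to extremal graph theory, because the mean characteristic
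polynomial of $U_G$ is the matching polynomial of $G$. \citet{Csikvari} proved that its
largest root is maximized by some threshold graph, and \citet{WW} determined the
maximizers when only $m$ is prescribed. Theorem~\ref{th:exact} gives the maximum for every
pair $(n,m)$. Two test functions in this theorem correspond to known results. One gives
the theorem of \citet{AK} on the sum of squared degrees, and another gives the theorem of
\citet{KR1} on the least total number of matchings. \citet{KR1} also minimize the number
of matchings of each size. These numbers enter the polynomial with alternating signs, so
such inequalities do not by themselves compare the largest roots. Note that a reduction
to threshold graphs need not end at the two families above: for some homomorphism
densities neither is optimal (see \citet{BP}).

We first compress a graph into a threshold graph and then rearrange the word that encodes
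it. This scheme comes from \citet{Csikvari} and \citet{KR1,KR2}. Our main tool is an
interpolation of both kinds of moves by stable polynomials, along which a sum over the
roots has a derivative made of third divided differences (Lemma~\ref{lem:flow}). The
description of the maximizers uses a second observation: after a compression, one can
delete edges and still keep the largest root at least as large as before
(Lemma~\ref{lem:delete}).

\section{Preliminaries}

All graphs are finite and simple. We write $i\sim j$ for adjacent vertices, and
$\rho(G)=2m/n^2$ if $G$ has $n$ vertices and $m$ edges. In a sequence $G_n$, the graph
$G_n$ has $n$ vertices, and $n$ may run through any infinite set of integers. The open
upper half plane is $\C^+$.

\subsection{Wigner matrices and the extremal graphs}

The \emph{Wigner matrix} $U_G=(u_{ij})\in\mathcal U_G$ has independent centered entries on
and above the diagonal. The entries on the edges have a common law with variance $1$. The
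diagonal entries have a common law too, possibly $\delta_0$. Both laws are fixed and have
finite fourth moments. We say that $G_n$ has the \emph{limiting distribution} $\mu$ if the
empirical eigenvalue distribution of $U_{G_n}/\sqrt n$ converges weakly in probability to
the non-random measure $\mu$.

The \emph{daisy graph} $D(a,b)$ has $a\ge0$ core vertices and $b$ petals, and two vertices
are adjacent unless both are petals. We use three graphs with $m$ edges.
\begin{itemize}
\item The \emph{quasi-daisy} (or quasi-star) $D_{n,m}$ contains $D(a,n-a)$ with $a$ as
large as possible. Its remaining edges join one petal to other petals.
\item The \emph{quasi-clique} $C_{n,m}$ has $n$ vertices and contains a clique as large as
possible. Its remaining edges join one further vertex to this clique.
\item The bipartite graph $R_{n,N,m}$ is the pattern of an $n\times N$ matrix in which $m$
places are filled row by row. Its two parts are the $n$ rows and the $N$ columns.
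\end{itemize}

\subsection{An order between eigenvalue distributions}

\begin{Definition}
Let $\mathcal F$ be the set of $f\in C^4([0,\infty))$ such that $t^3f''(t)$ is convex. For
compactly supported symmetric probability measures, we write $\mu\preceq\nu$ if
\[
\int f(x^2)\,\mu(dx)\le\int f(x^2)\,\nu(dx)\qquad(f\in\mathcal F).
\]
\end{Definition}

This relation is transitive. It is preserved by dilations and by weak limits of measures
on a fixed compact interval.

\begin{Example}\label{ex:order}
If $f''(t)=(t+\varepsilon)^{p-2}$ with $p\ge0$ and $\varepsilon>0$, then
\[
(t^3f'')''=t(t+\varepsilon)^{p-4}\bigl(6\varepsilon^2+6p\varepsilon t+p(p+1)t^2\bigr)\ge0 .
\]
So $\mathcal F$ contains $-\log(t+\varepsilon)$ and $(t+\varepsilon)^p/(p(p-1))$ for $p>0$,
$p\ne1$. Letting $\varepsilon\to0$ in the latter, we see that $\mu\preceq\nu$ implies
\[
\int|x|^q\,d\mu\le\int|x|^q\,d\nu\quad(q\ge2),\qquad
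\int|x|^q\,d\mu\ge\int|x|^q\,d\nu\quad(0<q\le2).
\]
The limits $q\to\infty$ and $q\to0$ give
$\max\operatorname{supp}\mu\le\max\operatorname{supp}\nu$ and $\mu(\{0\})\le\nu(\{0\})$.
\end{Example}

\subsection{Matching polynomials and stable polynomials}

Let $m_k(G)$ be the number of matchings of $G$ with $k$ edges. Expansion of the
determinant gives the identity of \citet{GG},
\[
\E\det(x-U_G)=M_G(x):=\sum_{k\ge0}(-1)^km_k(G)\,x^{n-2k}.
\]
We recall some facts from \citet{HL} and \citet{Godsil}. For every vertex $i$,
\begin{equation}\label{eq:rec}
M_G=xM_{G-i}-\sum_{j\sim i}M_{G-i-j},\qquad\text{and}\qquad M_G'=\sum_jM_{G-j}.
\end{equation}
The roots $\lambda(G)=\lambda_1\ge\dots\ge\lambda_n$ of $M_G$ are real, symmetric about
$0$, and at most $2\sqrt n$. They are interlaced by the roots of $M_{G-i}$, and
$\lambda(K)\le\lambda(G)$ for every subgraph $K$. The self-avoiding paths starting at $i$
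form a rooted tree, in which a path is adjacent to its extensions by one step. The sum
$\sum_j\lambda_j^{2k}$ is the total number of closed walks of length $2k$ at the roots of
these $n$ trees. We set
\[
\nu_G=\frac1n\sum_{j=1}^n\delta_{\lambda_j/\sqrt n},
\]
and for two graphs with $n$ vertices we write $G\preceq H$ if $\nu_G\preceq\nu_H$.

A polynomial is \emph{stable} if it does not vanish when all its variables are in $\C^+$.
Write $\partial_i=\partial/\partial x_i$ and $\partial_S=\sum_{i\in S}\partial_i$. We use
the following theorem of \citet{LS}; see also \citet{BB}.
\begin{enumerate}
\item[(LS)] If $q(\mathbf x,\mathbf z)$ and $\mathcal P(\mathbf x)$ are stable, then
$q(\mathbf x,-\partial)\mathcal P$ is stable or zero. Here the derivatives act before the
multiplications.
\end{enumerate}
In particular, for edge weights $\omega_{ij}\ge0$, the polynomial
\[
\mathcal M_G=\prod_{ij\in E(G)}(1-\omega_{ij}\partial_i\partial_j)\,x_1\cdots x_n
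\]
is stable. It satisfies $\partial_i\mathcal M_G=\mathcal M_{G-i}$. The weights equal $1$
unless we say otherwise, and then $\mathcal M_G(x,\dots,x)=M_G(x)$.

\subsection{From matching polynomials to Wigner matrices}

Set
\[
t_k(G)=n^{-k-1}\sum_T\hom(T,G),
\]
where $T$ runs over the rooted plane trees with $k$ edges and $\hom$ counts graph
homomorphisms. The first proposition is a form of the classical moment method.

\begin{Proposition}\label{prop:moments}
Uniformly in $G$, we have
\begin{equation}\label{eq:moments}
t_k(G)-O_k(1/n)\le\int x^{2k}\,d\nu_G\le t_k(G).
\end{equation}
A sequence $G_n$ has the limiting distribution $\mu$ if and only if $\nu_{G_n}\to\mu$
weakly. This property is not affected by adding or deleting $o(n^2)$ edges.
\end{Proposition}

\begin{proof}
Take a closed walk of length $2k$ at the root of a tree of self-avoiding paths. Its
distance from the root is the contour function of a plane tree $T$, and the endpoints of
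the visited paths define a homomorphism $T\to G$. These data determine the walk, and every
injective homomorphism occurs. Only $O_k(n^k)$ homomorphisms are not injective, which
proves \eqref{eq:moments}.

Suppose that $\nu_{G_n}\to\mu$, and first let the entries be bounded. In Wigner's
expansion of the traces (\citet[Section 2.1]{AGZ}), the leading terms are the injective
homomorphisms of plane trees. The other terms, and the variances, are bounded by counting
walks in the complete graph. So the $2k$-th empirical moment of $U_{G_n}/\sqrt n$ is
$t_k(G_n)+o(1)$ in probability, and the odd moments tend to $0$. By \eqref{eq:moments},
the limiting distribution is $\mu$. Unbounded entries are handled by truncation and the
Hoffman--Wielandt inequality, as in the same section of \citet{AGZ}.

The converse follows by taking subsequences, since all $\nu_G$ are supported in $[-2,2]$.
Finally, a change of $o(n^2)$ edges changes each $t_k$ by $o(1)$.
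\end{proof}

To treat the norm, we set
\[
\ell(G)=\inf_{g_1,\dots,g_n>0}\ \max_i\Bigl(\frac1{g_i}+\sum_{j\sim i}g_j\Bigr).
\]

\begin{Proposition}\label{prop:norm}
We have $\lambda(G)\le\ell(G)\le\lambda(G)+2$. Moreover, uniformly in $G$,
\[
\E\|U_G\|\le\lambda(G)+o(\sqrt n).
\]
\end{Proposition}

\begin{proof}
Suppose that $x\ge1/g_i+\sum_{j\sim i}g_j$ for all $i$. By \eqref{eq:rec} and induction on
the induced subgraph $K$, we have $M_K(x)\ge M_{K-i}(x)/g_i>0$ for all $i\in K$. Hence
$M_G$ has no root above $\ell(G)$.

Next take $x=\lambda(G)+1$ and put $g_i(K)=M_{K-i}(x)/M_K(x)>0$. By \eqref{eq:rec},
\[
\frac1{g_i(K)}=x-\sum_{j\in K,\ j\sim i}g_j(K-i).
\]
Induction shows that $g_i(K)$ is non-decreasing in the induced subgraph $K$. For
$g_i=g_i(G)$ we therefore get
\[
\frac1{g_i}+\sum_{j\sim i}g_j
=x+\sum_{j\sim i}\bigl(g_j(G)-g_j(G-i)\bigr)
\le x+\frac{M_G'(x)}{M_G(x)}-\frac{M_{G-i}'(x)}{M_{G-i}(x)} .
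\]
By interlacing, the difference of the last two fractions is at most $1/(x-\lambda(G))=1$.
Thus $\ell(G)\le\lambda(G)+2$.

For the last assertion we use two known estimates. Let $X$ be a symmetric matrix of size
$n\ge2$ whose entries on and above the diagonal are independent, centered, bounded by $L$
and of variance at most $1$. By \citet[Section 2.3.2]{BrvH}, whose parameters satisfy
$\sigma\le\sqrt n$, $v\le\sqrt2$ and $R\le L$, we have
\[
\E\|X\|\le\|X_{\rm free}\|+O_L(n^{1/3}\log n),\qquad
\|X_{\rm free}\|=\inf_{Z>0}\lambda_{\max}\bigl(Z^{-1}+\E[XZX]\bigr).
\]
The second formula is due to \citet{Lehner}, and $Z$ runs over positive definite
matrices. Secondly, by \citet{Latala}, a matrix of size $n$ with independent centered
entries whose fourth moments are at most $\varepsilon^4$ has expected norm
$O(\varepsilon\sqrt n)$, with a universal constant.

Let $X$ be the off-diagonal part of $U_G$, with entries truncated at $L/2$ and then
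centered. Diagonal matrices $Z$ give $\|X_{\rm free}\|\le\ell(G)$. The second estimate,
applied to each triangle, shows that the rest of the off-diagonal part has expected norm
$O(\varepsilon_L\sqrt n)$, where $\varepsilon_L\to0$ as $L\to\infty$. The diagonal has
expected norm $O(n^{1/4})$. It remains to let $n\to\infty$ and then $L\to\infty$.
\end{proof}

\section{Extremal Mean Characteristic Polynomials}

In this section the number of vertices is fixed and all inequalities are exact.

\begin{Theorem}\label{th:exact}
{\rm(i)} Every graph $G$ with $n$ vertices and $m$ edges satisfies
\[
G\preceq D_{n,m}\qquad\text{or}\qquad G\preceq C_{n,m}.
\]
In particular, $\lambda(G)\le\max\{\lambda(D_{n,m}),\lambda(C_{n,m})\}$.

{\rm(ii)} Every bipartite graph $G$ with parts of sizes $n\le N$ and with $m$ edges
satisfies $G\preceq R_{n,N,m}$.
\end{Theorem}

\begin{Remark}
The alternative in (i) depends on $G$ only, and not on the test function. If $d_i$ are the
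degrees, then $\sum_j\lambda_j^4=2\sum_id_i^2-2m$, so $f(t)=t^2$ gives the theorem of
\citet{AK}. Since $\prod_j(1+\lambda_j^2)=(\sum_km_k)^2$, the function $f(t)=-\log(1+t)$
gives the theorem of \citet{KR1} on the total number of matchings.
\end{Remark}

\subsection{A comparison principle}

\begin{Lemma}\label{lem:flow}
For $0\le s\le1$, let $\mathcal P_s$ be a real stable polynomial, equal to $x_1\cdots x_n$
plus terms of degrees $n-2,n-4,\dots$, with coefficients polynomial in $s$. Set
$P_s(x)=\mathcal P_s(x,\dots,x)$. Suppose that
\[
-\frac{\partial}{\partial s}P_s(x)
=\kappa(s)\,(\partial_{S_1}\partial_{S_2}\partial_{S_3}\partial_{S_4}\mathcal P_s)(x,\dots,x),
\]
where $\kappa(s)\ge0$ and $S_1,\dots,S_4$ are disjoint and non-empty. Then, for
$f\in\mathcal F$, the sum $\Phi(s)$ of $f(\lambda^2)$ over the roots $\lambda$ of $P_s$ is
non-decreasing in $s$.
\end{Lemma}

\begin{proof}
The roots of all $P_s$ are real and lie in a common interval $[-L,L]$. Fix $s$. By (LS),
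the polynomials $\mathcal Q_k=\partial_{S_1}\cdots\partial_{S_k}\mathcal P_s$, $0\le k\le4$,
are stable. Their restrictions $Q_k(x)=\mathcal Q_k(x,\dots,x)$ have degree $n-k$ and the
parity of $n-k$.

For $x\in\C^+$, all zeros of $\tau\mapsto\mathcal Q_{k-1}(x\mathbf 1+\tau\mathbf 1_{S_k})$
lie in the lower half plane. Its logarithmic derivative at $0$ is $Q_k(x)/Q_{k-1}(x)$, so
this ratio has non-positive imaginary part on $\C^+$. A real rational function with this
property that vanishes at infinity has only simple real poles, with positive residues.
Its zeros lie between its poles, so by induction the roots of every $Q_k$ lie in $[-L,L]$.
Since the ratio is odd, it is a positive combination of functions $x/(x^2-t)$ with
$t\in[0,L^2]$. Multiplying the four ratios, we see that $-\partial_sP_s/P_s$ is a
non-negative combination of functions
\begin{equation}\label{eq:four}
\frac{x^4}{(x^2-t_1)(x^2-t_2)(x^2-t_3)(x^2-t_4)},\qquad t_1,\dots,t_4\in[0,L^2].
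\end{equation}

Let $f$ be a polynomial and set $h(t)=t^2f'(t)$. On a large circle we have
$\Phi(s)=\frac1{2\pi i}\oint f(x^2)P_s'(x)/P_s(x)\,dx$. Differentiating in $s$ and
integrating by parts, we get
\[
\Phi'(s)=\frac1{2\pi i}\oint2xf'(x^2)\,\frac{-\partial_sP_s(x)}{P_s(x)}\,dx .
\]
By the substitution $t=x^2$, the function \eqref{eq:four} contributes twice the divided
difference $h[t_1,t_2,t_3,t_4]$. This contribution equals $h'''(t)/3$ for some
$t\in[0,L^2]$. So $\Phi$ is non-decreasing if $h'''\ge0$ on $[0,L^2]$.

Now let $f\in\mathcal F$. Then $h'''\ge0$, because $th'''=(t^3f'')''$. Choose polynomials
$f_j\to f$ in $C^4([0,L^2])$. Adding $\delta t^2$ to a test function adds $12\delta$ to
$h'''$, so the previous case applies to $f_j+\delta t^2$ for large $j$. We conclude by
letting $j\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Compression}

Let $u\ne v$ be vertices of $G$. Among the other vertices, let $A$ be the set of those
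adjacent to $v$ but not to $u$, let $B$ be the set of those adjacent to $u$ but not to
$v$, and let $C$ be the set of those adjacent to both. The \emph{compression}, or Kelmans
transformation, replaces the edges $va$, $a\in A$, by the edges $ua$. Denote the new graph
by $G'$.

\begin{Lemma}\label{lem:kelmans}
Suppose that $A$ and $B$ are non-empty. Then $G\preceq G'$ and
\begin{equation}\label{eq:kelmans}
M_G-M_{G'}=\sum_{a\in A,\ b\in B}M_{G-\{u,v,a,b\}}.
\end{equation}
In particular, $m_2(G')<m_2(G)$.
\end{Lemma}

\begin{proof}
Let $\epsilon=1$ if $u\sim v$ and $\epsilon=0$ otherwise. With $z_S=\sum_{i\in S}z_i$, set
\[
q_s=\det\begin{pmatrix}
x_u+z_C+z_B+sz_A&\sqrt{s(1-s)}\,z_A\\
\sqrt{s(1-s)}\,z_A&x_v+z_C+(1-s)z_A
\end{pmatrix}-\epsilon .
\]
If all variables are in $\C^+$, the matrix has a positive definite imaginary part. Its two
eigenvalues then lie in $\C^+$, and their product is not in $[0,\infty)$. So $q_s$ is
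stable, and by (LS) so is $\mathcal P_s=q_s(\mathbf x,-\partial)\mathcal M_{G-u-v}$.

Sorting the matchings by the partners of $u$ and $v$, we find $\mathcal P_0=\mathcal M_G$
and $\mathcal P_1=\mathcal M_{G'}$. The polynomial $q_s$ is affine in $s$, with derivative
$z_A(x_v-x_u-z_B)$. Also $\partial_u\partial_v\mathcal P_s=\mathcal M_{G-u-v}$. Hence, at
the point $(x,\dots,x)$,
\[
-\frac{\partial}{\partial s}\mathcal P_s=\partial_A\partial_B\mathcal M_{G-u-v}
=\partial_u\partial_v\partial_A\partial_B\mathcal P_s .
\]
This gives \eqref{eq:kelmans}, and Lemma~\ref{lem:flow} gives $G\preceq G'$.
\end{proof}

\subsection{Threshold graphs and words}

Let $w=w_1\cdots w_n$ be a word in the letters $\U$ and $\D$. We define two graphs on
$\{1,\dots,n\}$. In $T(w)$, the vertices $i<j$ are adjacent when $w_i=\U$. In $F(w)$, they
are adjacent when $w_i=\U$ and $w_j=\D$. Thus $T(\U^a\D^b)=D(a,b)$, and $T(w)$ does not
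depend on the last letter of $w$.

The graphs $T(w)$ are the \emph{threshold graphs}. Up to isomorphism, they are the graphs
in which $A$ or $B$ is empty for every pair $u,v$. They are also the graphs with no induced
$2K_2$, $P_4$ or $C_4$ (cf.\ \citet{MP}). The graphs $F(w)$ are the bipartite graphs in
which the neighborhoods of the rows (letters $\U$) are nested sets of columns (letters
$\D$).

We draw $w$ as a path $\phi_0=0,\phi_1,\dots,\phi_n$ with a step $+1$ for $\U$ and $-1$
for $\D$. The \emph{level} of the $i$-th step is $j_i=\max(\phi_{i-1},\phi_i)$. Two
consecutive letters $\U\D$ form a \emph{peak}, and $\D\U$ form a \emph{valley}. In both
cases the two steps have the same level. Part (i) of the next lemma is a form of the
factorization theorem for rook polynomials (\citet{GJW}; see \citet{Navon} for the
operator approach and \citet{KR2} for threshold graphs).

\begin{Lemma}\label{lem:words}
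{\rm(i)} The polynomial $M_{T(w)}$ depends only on $\phi_n$ and on the multiset of the
levels of $w$.

{\rm(ii)} Suppose that $w$ has a valley of level $a$ and a peak of level $b\le a$, on four
distinct positions. Let $w^*$ be obtained by reversing both pairs of letters. Then $T(w^*)$
has as many edges as $T(w)$, and
\[
T(w)\preceq T(w^*),\qquad m_2(T(w^*))<m_2(T(w)).
\]
Both statements also hold with $F$ in place of $T$.
\end{Lemma}

\begin{proof}
(i) Let $\D$ act as multiplication by $x$, and $\U$ as $x-d/dx$. By \eqref{eq:rec}, we
have $M_{T(w)}=w\cdot1$. For $F(w)$, let $\U$ act as $x'-\partial/\partial x$, where the
new variable $x'$ marks the unmatched rows, and set $x'=x$ at the end. In both cases
$\U\D=\D\U-1$. So $\theta=\D\U$ satisfies $\U\theta=(\theta-1)\U$ and
$\D\theta=(\theta+1)\D$. It follows that, for a peak or valley $\pi$ of level $j$,
\[
w'\,\pi\,w''=(\theta-j)\,w'w''.
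\]
Deleting $\pi$ does not change the levels of the other steps. Repeated deletions end at
$\U^{\phi_n}$ or $\D^{-\phi_n}$, which proves (i).

(ii) Let each vertex move with its letter. Reversing the valley then adds the edge between
its two vertices, and reversing the peak deletes the edge between its two vertices. Give
these edges the weights $s$ and $1-s$, respectively, and let $\mathcal P_s$ be the stable
polynomial of the weighted graph. Let $\bar w$ be $w$ without the four letters. Since the
polynomial is affine in each weight,
\[
P_s=(\theta-a-s)(\theta-b+s)\,\bar w\cdot1,\qquad
-\frac{\partial}{\partial s}P_s=(a-b+2s)\,\bar w\cdot1 .
\]
Here $\bar w\cdot1$ is the matching polynomial of the graph without the four vertices. So
Lemma~\ref{lem:flow} applies, with four singletons and $\kappa(s)=a-b+2s$. The coefficient
of $x^{n-4}$ decreases by $a-b+1>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
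(i) Among the graphs $H$ with $n$ vertices, $m$ edges and $G\preceq H$, take one with
$m_2(H)$ minimal. Every graph with the same matching polynomial is also such a minimizer.
By Lemma~\ref{lem:kelmans}, $H$ is a threshold graph. Among the words $w$ with
$M_{T(w)}=M_H$, take one for which $|d|$ is maximal, where $d=\phi_n$. Let $\phi_-$ and
$\phi_+$ be the minimum and the maximum of its path.

Suppose first that $d\le0$. The levels in $(d,0]$ occur in $w$ an odd number of times, and
the other levels in $(\phi_-,\phi_+]$ occur a positive even number of times. In the word
\begin{equation}\label{eq:skeleton}
\U^{\phi_+}\,\D^{\phi_+-\phi_-}\,\U^{d-\phi_-}
\end{equation}
they occur once and twice, respectively. Its middle run has exactly one step of each level
$j\in(\phi_-,\phi_+]$. Replace this step by the block $\D(\U\D)^{k_j}$, with $k_j\ge0$
chosen so as to obtain the same levels as in $w$. By Lemma~\ref{lem:words}~(i), we may
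assume that $w$ is the resulting word.

If $\sum_jk_j\ge2$, then the first block with $k_j>0$ begins with a valley, and the last
such block ends with a peak whose level is not higher. These occupy four distinct
positions, even if the two blocks coincide. Lemma~\ref{lem:words}~(ii) then contradicts
the minimality of $m_2$. Hence $\sum_jk_j\le1$.

If $d>\phi_-$, then $w$ ends with $\U$. Changing this letter to $\D$ preserves the graph
and increases $|d|$, which is impossible. So $w$ is of the form $\U^a\D^b$ or
$\U^a\D^{b}\U\D^{b'}$, and $T(w)=D_{n,m}$.

If $d>0$, we start instead from $\D^{-\phi_-}\U^{\phi_+-\phi_-}\D^{\phi_+-d}$ and use the
blocks $\U(\D\U)^{k_j}$. Now the first block with $k_j>0$ begins with a peak, and the last
one ends with a valley whose level is not lower. As before, $\sum_jk_j\le1$ and
$d=\phi_+$. So $w$ is of the form $\D^b\U^a$ or $\D^b\U^a\D\U^{a'}$, and $T(w)=C_{n,m}$.
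The bound on $\lambda(G)$ follows from Example~\ref{ex:order}.

(ii) Minimize $m_2(H)$ among the bipartite graphs $H$ with the same parts, $m$ edges and
$G\preceq H$. The compression of two rows preserves this class. So $H=F(w)$, where $w$ has
$n$ letters $\U$ and $N$ letters $\D$. Since $d=n-N\le0$, the argument based on
\eqref{eq:skeleton} applies and gives $\sum_jk_j\le1$. Thus we may take
$w=\U^a\D^N\U^{n-a}$ or $w=\U^a\D^b\U\D^{N-b}\U^{n-a-1}$, and $F(w)=R_{n,N,m}$.
\end{proof}

\section{Extremal Wigner Ensembles}

\subsection{Limiting distributions and norms}

For $\rho\in(0,1]$ we set $c=1-\sqrt{1-\rho}$, so that $\rho=2c-c^2$. Let $\mu^D_\rho$ be
the limiting distribution of the daisy graphs $D(a_n,n-a_n)$ with $a_n/n\to c$. By
\citet[Theorem 3.1]{NG}, it exists, its atom at $0$ has mass $\max(1-2c,0)$, and the right
endpoint of its support is $\sqrt{\beta_c}$, where
\[
\beta_c=\frac{8+4c-13c^2+\sqrt{c(8-7c)^3}}{8(1-c)}\quad(0<c<1),\qquad\beta_1=4.
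\]
Let $\mu^C_\rho$ be the mixture of $\delta_0$, with weight $1-\sqrt\rho$, and of the
semicircle law on $[-2\rho^{1/4},2\rho^{1/4}]$, with weight $\sqrt\rho$. By Wigner's
theorem and Proposition~\ref{prop:moments}, $\mu^D_\rho$ and $\mu^C_\rho$ are the limiting
distributions of $D_{n,m_n}$ and $C_{n,m_n}$ whenever $2m_n/n^2\to\rho$. We put
\[
\Lambda(\rho)=\max\{\beta_c,\,4\sqrt\rho\}.
\]
By Descartes' rule of signs, $r^4+12r^3-4r^2-32r-16$ has a single positive root
$r_*=1.86165\ldots$. We define
\[
\rho_*=\frac{4(r_*^2+r_*+1)}{(r_*^2+r_*+2)^2}=0.47139\ldots .
\]

\begin{Theorem}\label{th:wigner}
Let $\rho\in(0,1]$.

{\rm(i)} If $\rho(G_n)\to\rho$ and $G_n$ has the limiting distribution $\mu$, then
\[
\mu\preceq\mu^D_\rho\qquad\text{or}\qquad\mu\preceq\mu^C_\rho .
\]

{\rm(ii)} Every graph $G$ with $n$ vertices and at least one edge satisfies
$\lambda(G)^2\le n\Lambda(\rho(G))$.

{\rm(iii)} If $2m_n/n^2\to\rho$ and $G$ runs over the graphs with $n$ vertices and $m_n$
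edges, then
\[
\lim_{n\to\infty}\ \max_G\frac{\E\|U_G\|}{\sqrt n}=\sqrt{\Lambda(\rho)} .
\]

{\rm(iv)} The function $\Lambda$ is continuous and strictly increasing. We have
$\beta_c>4\sqrt\rho$ for $0<\rho<\rho_*$, and $\beta_c<4\sqrt\rho$ for $\rho_*<\rho<1$.
\end{Theorem}

\begin{Remark}
By Proposition~\ref{prop:moments}, every sequence of graphs has a subsequence with a
limiting distribution. The density at which the two extremal families exchange their roles
depends on the quantity considered. It is $\rho_*$ for the norm and $1/2$ for the fourth
moment. For the atom at $0$, which is at most $\max\{1-2c,1-\sqrt\rho\}$ by (i), it is
$16/25$.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{th:wigner}]
(i) One of the alternatives in Theorem~\ref{th:exact}~(i) holds for infinitely many $n$.
We pass to the limit by Proposition~\ref{prop:moments}.

(ii) Replace each vertex of $G$ by $l$ non-adjacent copies, and each edge by a complete
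bipartite graph. This changes neither $\rho(G)$ nor $t_k(G)$. By
Proposition~\ref{prop:moments}, as $l\to\infty$ these graphs have a limiting distribution
with even moments $t_k(G)$. By (i), $t_k(G)\le\Lambda(\rho(G))^k$. Then \eqref{eq:moments}
gives $\lambda(G)^{2k}\le n^{k+1}\Lambda(\rho(G))^k$, and we let $k\to\infty$.

(iv) Write $c=2/(r^2+r+2)$ with $r\ge0$, so that $c$ and $\rho$ decrease as $r$ increases.
Since $8-7c=c(2r+1)^2$, we find
\begin{equation}\label{eq:param}
\rho=c^2(r^2+r+1),\qquad\beta_c=\frac{c\,(r+2)^3}{2(r+1)} .
\end{equation}
The assertions follow from the identities
\begin{align*}
\frac{d}{dr}\log\beta_c&=\frac{2r+1}{r^2+3r+2}-\frac{2r+1}{r^2+r+2},\\
\beta_c^2-16\rho&=\frac{c^2r^2}{4(r+1)^2}\,(r^4+12r^3-4r^2-32r-16).
\end{align*}

(iii) The upper bound follows from (ii), Proposition~\ref{prop:norm} and the continuity of
$\Lambda$. If $G_n$ has the limiting distribution $\mu$, then
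\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\E\|U_{G_n}\|/\sqrt n\ge\max\operatorname{supp}\mu .
\end{equation}
Applying this to $D_{n,m_n}$ and $C_{n,m_n}$ gives the lower bound.
\end{proof}

\begin{Remark}
Part (i) also covers the law $\mu_\sigma$ of any variance profile
$\sigma\colon[0,1]^2\to[0,1]$ with integral $\rho>0$, in the sense of
\citet[Section 2.5]{NG}. Indeed, expanding the fixed point equation at infinity shows that
the $2k$-th moment of $\mu_\sigma$ is the sum of the homomorphism densities in $\sigma$ of
the plane trees with $k$ edges. By \citet{LSz}, some sequence of graphs has these limiting
densities.
\end{Remark}

\subsection{Graphs with asymptotically maximal norm}

We say that $G_n$ is \emph{close} to $H_n$ if it can be made isomorphic to $H_n$ by adding
and deleting $o(n^2)$ edges.

\begin{Theorem}\label{th:structure}
Let $G_n$ have $m_n$ edges, with $2m_n/n^2\to\rho\in(0,1)$. Then
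$\E\|U_{G_n}\|/\sqrt n\to\sqrt{\Lambda(\rho)}$ if and only if
\begin{enumerate}
\item $G_n$ is close to $D_{n,m_n}$, in the case $\rho<\rho_*$;
\item $G_n$ is close to $C_{n,m_n}$, in the case $\rho>\rho_*$;
\item $G_n$ is close to a sequence $H_n\in\{D_{n,m_n},C_{n,m_n}\}$, in the case
$\rho=\rho_*$.
\end{enumerate}
\end{Theorem}

We need three lemmas. The first will force $G_n$ to be close to a threshold graph, and the
other two will determine its path.

\begin{Lemma}\label{lem:delete}
Let $u,v,A,B$ be as in Lemma~\ref{lem:kelmans}, and set $k=\lfloor|A||B|/(4n)\rfloor$. By
changing only edges incident to $u$ or $v$, one can obtain a graph $G''$ with $k$ fewer
edges than $G$ and with $\lambda(G'')\ge\lambda(G)$.
\end{Lemma}

\begin{proof}
Evaluate all polynomials at $x=\lambda(G)\le2\sqrt n$. Every subgraph $K$ of $G$ has
$M_K\ge0$, and hence $M_K\le xM_{K-i}$ by \eqref{eq:rec}. Since $G'-u$ is a subgraph of
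$G$, the numbers $e_a=M_{G'-u-a}$ satisfy
\[
0\le e_a\le4n\,M_{G-\{u,v,a,b\}}\qquad(a\in A,\ b\in B).
\]
As $M_G=0$, formula \eqref{eq:kelmans} gives $M_{G'}\le-\frac{|B|}{4n}\sum_{a\in A}e_a$.
Let $G''$ be obtained from $G'$ by deleting the $k$ edges $ua$, $a\in A$, with the smallest
$e_a$. By \eqref{eq:rec} at the vertex $u$,
\[
M_{G''}\le M_{G'}+\frac k{|A|}\sum_{a\in A}e_a\le0 .
\]
So $M_{G''}$ has a root in $[x,\infty)$.
\end{proof}

\begin{Lemma}\label{lem:path}
Let $G$ be a graph on $\{1,\dots,n\}$ with at most $k$ edges outside $T(w)$. For every
$y>\max_i\phi_i$, we have
\[
\lambda(G)\le\Bigl(1+\frac{2\sqrt{2k}}y\Bigr)z,\qquad\text{where}\quad
z=\Bigl(y\prod_{i=1}^n\Bigl(1+\frac1{y-j_i}\Bigr)\Bigr)^{1/2}.
\]
\end{Lemma}

\begin{proof}
Start from $p_0=z$ and $q_0=y/z$, and define
\[
\begin{array}{llll}
g_i=1/q_{i-1},&p_i=p_{i-1}-g_i,&q_i=q_{i-1}&\text{if }w_i=\U,\\[2pt]
g_i=1/p_{i-1},&p_i=p_{i-1},&q_i=q_{i-1}+g_i&\text{if }w_i=\D.
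\end{array}
\]
Then $p_iq_i=y-\phi_i$, so all these numbers are positive. The $i$-th step divides the
ratio $p/q$ by $1+1/(y-j_i)$, and hence $p_n=q_n$. It follows that
$\sum_{l>i}g_l=p_i-q_i$. Also $q_0\le q_i\le p_i$, so that $g_i\le1/q_0$ for all $i$.

The sum of $g_l$ over the indices $l<i$ with $w_l=\U$ is $z-p_{i-1}$. Therefore, in the
graph $T(w)$, the quantity $1/g_i+\sum_{l\sim i}g_l$ equals $z$ if $w_i=\D$. If $w_i=\U$,
it equals $q_i+(z-p_{i-1})+(p_i-q_i)\le z$.

Let $Z$ be the set of vertices that lie on more than $\sqrt{2k}$ edges of $G$ outside
$T(w)$. Then $|Z|\le\sqrt{2k}$. Raise $g_i$ to $1/q_0$ for $i\in Z$, and consider the same
quantity in the graph $G$. For $i\in Z$ it is at most $q_0+(z-q_0)+|Z|/q_0$. For
$i\notin Z$ it is at most $z+(|Z|+\sqrt{2k})/q_0$. We conclude by the inequality
$\lambda(G)\le\ell(G)$.
\end{proof}

For $a\in[0,1]$, set $\tau_a(s)=a-|s-a|$ on $[0,1]$. This is the rescaled path of a daisy
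graph, and $-\tau_a$ is that of a clique with isolated vertices. Its integral is
$2a-a^2-\frac12$.

\begin{Lemma}\label{lem:tent}
Let $\varphi$ be $1$-Lipschitz on $[0,1]$, with $\varphi(0)=0$ and
$\int\varphi=\int\tau_a$. Suppose that $\varphi$ has a maximum at $s_1$ and a minimum at
$s_2\ge s_1$. Then the range of $\varphi$ is contained in that of $\tau_a$. If
$\varphi\ne\tau_a$ and $h$ is strictly convex on an open interval containing the range of
$\tau_a$, then $\int h(\varphi)<\int h(\tau_a)$.
\end{Lemma}

\begin{proof}
Let $I=[\varphi_-,\varphi_+]$ be the range of $\varphi$. Let $\pi$ and $\pi'$ be the images
of Lebesgue measure under $\varphi$ and $\tau_a$, and write $\mathcal L_J$ for Lebesgue
measure on $J$. The Lipschitz property on $[0,s_1]$ and on $[s_1,s_2]$ gives
\[
\pi\ge\pi_0:=\mathcal L_{[0,\varphi_+]}+\mathcal L_I,\qquad\text{while}\qquad
\pi'=\mathcal L_{[0,a]}+\mathcal L_{[2a-1,a]} .
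\]
Thus $\pi'\le\pi_0\le\pi$ on $I$, and $\pi=0$ outside $I$.

Let $h$ be convex on an open interval containing both ranges. Let $h_0$ be the affine
function equal to $h$ at the endpoints of $I$, or a supporting line if $I$ is a point. Then
$h-h_0$ is non-positive on $I$ and non-negative outside $I$. Since $\pi$ and $\pi'$ have
the same mass and mean,
\[
\int h\,d(\pi'-\pi)=\int(h-h_0)\,d(\pi'-\pi)\ge0 .
\]
Taking for $h$ the distance to the range of $\tau_a$ proves the first claim.

If $h$ is strictly convex and equality holds, then $\pi'$ is carried by $I$. So $\pi_0$ has
mass one, that is, $\varphi_++(\varphi_+-\varphi_-)=1$. This forces
$\varphi=\tau_{\varphi_+}$, and equality of the integrals gives $\varphi_+=a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
The conditions are sufficient by Proposition~\ref{prop:moments}, formula \eqref{eq:lower}
and Theorem~\ref{th:wigner}. Conversely, suppose that
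$\E\|U_{G_n}\|/\sqrt n\to\sqrt{\Lambda(\rho)}$. By Proposition~\ref{prop:norm} and
Theorem~\ref{th:wigner}~(ii), we have $\lambda(G_n)^2/n\to\Lambda(\rho)$.

We first show that $\sum_{u\ne v}|A||B|=o(n^4)$, where $A$ and $B$ are the sets attached to
the ordered pair $(u,v)$ in $G_n$. Suppose that the sum is at least $\eta n^4$ for some
$\eta>0$ and infinitely many $n$. Then at least $\eta n^2/2$ ordered pairs have
$|A||B|\ge\eta n^2/2$. Each pair meets at most $4n$ pairs, so we can choose
$l=\lfloor\eta n/16\rfloor$ disjoint pairs of this kind. Apply Lemma~\ref{lem:delete} to
them one after another. When a pair is treated, its sets $A$ and $B$ have together lost at
most $2l$ vertices, so we still have $|A||B|\ge\eta n^2/4$. Thus each step removes at least
$l$ edges. The final graph has at least $l^2$ fewer edges than $G_n$, and its largest root
is at least $\lambda(G_n)$. As $\Lambda$ is strictly increasing, this contradicts
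Theorem~\ref{th:wigner}~(ii) for large $n$.

Every induced $2K_2$, $P_4$ or $C_4$ consists of vertices $u,v,a,b$ with $a\in A$ and
$b\in B$. So $G_n$ has $o(n^4)$ induced copies of these three graphs. By the induced
removal lemma of \citet{AFKS}, it can be made free of them by changing $o(n^2)$ edges.
Hence $G_n$ is close to a threshold graph $T(w^{(n)})$.

It is enough to show that every subsequence has a further subsequence for which the
conclusion holds. By the Arzel\`a--Ascoli theorem, we may assume that the paths of
$w^{(n)}$, rescaled by $1/n$ in both directions, converge uniformly to a $1$-Lipschitz
function $\varphi$. If $T(w)$ has $m$ edges, then $\sum_{i<n}\phi_i=2m-\binom n2$. With
$\bar c=1-\sqrt\rho$, we therefore have
\[
\int\varphi=\rho-\frac12=\int\tau_c=\int(-\tau_{\bar c}).
\]
Lemma~\ref{lem:path}, with $ny$ in place of $y$ and $k=o(n^2)$, gives
\begin{equation}\label{eq:Gamma}
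\Lambda(\rho)\le\Gamma_\varphi(y):=y\exp\int_0^1\frac{ds}{y-\varphi(s)}
\qquad(y>\max\varphi).
\end{equation}
Direct integration yields
\[
\Gamma_{\tau_c}(y)=\frac{y^2(y+1-2c)}{(y-c)^2},\qquad
\Gamma_{-\tau_{\bar c}}(y)=\frac{(y+\bar c)^2}{y+2\bar c-1}.
\]

Suppose first that $\varphi$ attains its maximum no later than its minimum. Take
$y=(r+2)c>c$, with $r$ as in \eqref{eq:param}. Then $\Gamma_{\tau_c}(y)=\beta_c$. By
\eqref{eq:Gamma} and Lemma~\ref{lem:tent} with $h(t)=1/(y-t)$,
\[
\Lambda(\rho)\le\Gamma_\varphi(y)\le\beta_c\le\Lambda(\rho).
\]
Equality holds throughout, so $\varphi=\tau_c$ and $\rho\le\rho_*$.

Otherwise Lemma~\ref{lem:tent} applies to $-\varphi$ and $\tau_{\bar c}$. It gives
$\Lambda(\rho)\le\Gamma_{-\tau_{\bar c}}(y)$ for all $y>\max(0,1-2\bar c)$, with strict
inequality unless $\varphi=-\tau_{\bar c}$. If $\rho\le1/9$, we let $y\to0$ and obtain from
\eqref{eq:param}
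\[
\Lambda(\rho)\le1+\frac\rho{1-2\sqrt\rho}\le1+\sqrt\rho\le1+c(r+1)
\le\frac c2(r+2)^2<\beta_c,
\]
which is impossible. So $\rho>1/9$, and we may take $y=2-3\bar c$. At this point
$\Gamma_{-\tau_{\bar c}}(y)=4\sqrt\rho$. Hence $\varphi=-\tau_{\bar c}$ and
$\rho\ge\rho_*$.

If $\varphi=\tau_c$, then $w^{(n)}$ differs in $o(n)$ letters from $\U^a\D^{n-a}$ with
$a=\lfloor cn\rfloor$, and so $G_n$ is close to $D_{n,m_n}$. In the same way,
$\varphi=-\tau_{\bar c}$ implies that $G_n$ is close to $C_{n,m_n}$.
\end{proof}

\section{Extremal Wishart Ensembles}

The quadratic Wishart matrices of \citet{NG} have the form $\xi\,{}^t\xi$, where $\xi$ is a
rectangular matrix with prescribed zeros. We now allow an arbitrary pattern. Let $\xi$ be
an $n\times N$ matrix, $n\le N$, which vanishes outside a given set of $m$ places. Its
entries at these places are i.i.d.\ and centered, with a fixed law of variance $1$ and
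finite fourth moment. For $0<y\le1$, let $\mathrm{MP}_y$ be the Marchenko--Pastur law with
mean $1$ and support $[(1-\sqrt y)^2,(1+\sqrt y)^2]$. Here a single family is extremal at
all densities.

\begin{Theorem}\label{th:wishart}
Suppose that $n\le N$, $n/N\to p\in(0,1]$ and $m/(nN)\to\rho\in(0,1]$ as $N\to\infty$.

{\rm(i)} If the empirical eigenvalue distribution of $\xi\,{}^t\xi/N$ converges weakly in
probability to a non-random measure $\mu$, then
\[
\int f\,d\mu\le(1-\rho)f(0)+\rho\int f\,d\mathrm{MP}_{\rho p}\qquad(f\in\mathcal F).
\]

{\rm(ii)} The maximum of $\E\|\xi\|/\sqrt N$ over all patterns with $m$ places tends to
$1+\sqrt{\rho p}$.

Both bounds are attained by the patterns $R_{n,N,m}$.
\end{Theorem}

\begin{proof}
Let $G$ be the bipartite graph of the pattern. Then
$\left(\begin{smallmatrix}0&\xi\\{}^t\xi&0\end{smallmatrix}\right)$ is a Wigner matrix
$U_G$ with zero diagonal. Its spectrum is symmetric, and the squares of its eigenvalues
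are the eigenvalues of $\xi\,{}^t\xi$, each taken twice, together with $N-n$ zeros.

The pattern $R_{n,N,m}$ has $(\rho+o(1))n$ full rows and at most one further non-zero row.
By the Marchenko--Pastur theorem, its limit is $(1-\rho)\delta_0+\rho\,\mathrm{MP}_{\rho p}$.
We pass to the limit in Theorem~\ref{th:exact}~(ii) by Proposition~\ref{prop:moments}.
After a dilation and the removal of the $N-n$ zeros on both sides, this is (i).

For (ii), note that $R_{n,N,m}$ without its isolated vertices is a subgraph of the complete
bipartite graph with $a=\lceil m/N\rceil$ rows and $N$ columns. For the latter graph, take
$g=1/\sqrt a$ on the rows and $g=1/\sqrt N$ on the columns in the definition of $\ell$.
This gives
\[
\lambda(G)\le\lambda(R_{n,N,m})\le\sqrt N+\sqrt a .
\]
Proposition~\ref{prop:norm} yields the upper bound. The lower bound follows from the
support of $\mathrm{MP}_{\rho p}$.
\end{proof}

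\begin{Remark}
Theorem~\ref{th:wishart} applies to the trapezoidal factors with $N\ge n$, whose limits
\citet{NG} express by Lambert--Tsallis functions. For a triangular factor we have $p=1$ and
$\rho=1/2$, and the limit is the law of \citet{DH} on $[0,e]$. The largest right endpoint
for any pattern that fills half of a square is $(1+1/\sqrt2)^2=2.914\ldots$.
\end{Remark}

\end{document}
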